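# Two-Sample Testing with Data Missing at Random: Minimax Rates under Unequal Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two-sample problem when each sample is missing at random (MAR) under its own unknown mechanism. Such missingness is known to leave the rate of density estimation essentially unchanged. We show that it can slow down testing, and we determine by how much. For $s$-smooth densities on $[0,1]^d$ and arbitrary missingness patterns, the minimax separation radius in $L^2$ is $n^{-\min\{2s/(4s+d),\,s/(d-1)\}+o(1)}$. For the square root of the energy distance it is $n^{-\min\{1/2,\,s/(d-1)\}+o(1)}$. For any prescribed family of patterns, the complete-data exponent in $L^2$ survives if and only if $4s+d\ge 2r$, where $r$ is the largest number of variables observed in an incomplete row. Below this threshold, dropout is strictly easier than unrestricted missingness. For $s\le1$ we find the exponent for every family of patterns.

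## 1 Introduction

Two groups under comparison seldom lose their data in the same way. Treated patients and controls leave a trial for different reasons, and two surveys have different item nonresponse. It is then usual to assume that each sample is MAR (Rubin, 1976), with a mechanism of its own. The task is to decide whether the complete-data distributions agree, even though the observed-data distributions may differ.

For complete data the problem is well understood. The energy test (Baringhaus and Franz, 2004; Székely and Rizzo, 2004) detects a square-root energy distance of order $n^{-1/2}$. For $s$-smooth densities, the smallest detectable $L^2$ distance is of order $n^{-2s/(4s+d)}$ (Ingster, 1987; Arias-Castro et al., 2018).

Aleksić and Milošević (2025) adapted the energy test to incomplete samples by weighting and by imputation. Their limit theorems require either data missing completely at random, or that the data and response indicators have the same joint law in both groups. Zeng et al. (2024) allow arbitrary missingness, by bounding the test statistic over all imputations. Under general non-monotone MAR, Chérief-Abdellatif and Näf (2026) proved that a density can be estimated at the complete-data rate up to logarithms; see also Zou et al. (2026). A single dropout step leads to conditional two-sample testing, which is impossible without regularity assumptions (Lee et al., 2024). It is also related to conditional independence testing (Canonne et al., 2018; Neykov et al., 2021). We know of no earlier minimax result for the two-sample problem under general MAR with unequal mechanisms.

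Here we give such a result. We assume nothing about the mechanisms beyond MAR and a lower bound on the probability of a complete case. The lower bounds apply to all tests, whether based on weighting, imputation or anything else. They reveal a distinction between monotone and non-monotone patterns that the estimation rate does not show.

Several of our tools are borrowed. Moment matching goes back to Lepski et al. (1999), and blockwise mixtures for missing-data problems to Robins et al. (2009). Aronow and Lopatto (2026) use moment matching for variance estimation under a rough design density. Our estimator accelerates the EM algorithm as in Louis (1982). It removes bias with products of independent estimates, in the spirit of Robins et al. (2008) and Koltchinskii and Li (2023). The statistic for nested patterns extends the degree-four statistic of Canonne et al. (2018). The new ingredients are an extrapolation identity for two non-nested patterns and a nearly unbiased density estimator under arbitrary MAR.

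Section 2 sets up the problem. Section 3 states the results and describes the test. Section 4 lists what remains open. The proofs are in Appendices A–D.

## 2 Revisiting the two-sample problem

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be independent IID samples with densities $f$ and $g$ on $[0,1]^d$. We test $H_0:f=g$. By monotonicity in the sample sizes, all rates below also hold for unequal sizes of the same order.

Fix $s>0$ and $L>1$, and put $\ell=\lceil s\rceil-1$. The class $\mathcal F$ consists of densities $f\ge1/L$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $L$. For $S\subseteq[d]=\{1,\dots,d\}$, let $h_S$ be the function $h$ integrated over the coordinates outside $S$. We regard $h_S$ as a function on $[0,1]^d$.

A *pattern* is the set of observed coordinates of a row. Fix $\varepsilon\in(0,1)$ and a family $\mathcal S$ of patterns containing $[d]$ and at least one other nonempty set. A *mechanism* is a collection of measurable functions $\pi_S\ge0$, $S\in\mathcal S$, such that

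$$\pi_S(x)\text{ depends only on }x_S,\qquad \sum_{S}\pi_S=1,\qquad \pi_{[d]}\ge\varepsilon .$$

Independently over rows, $X_i$ receives the pattern $S_i=S$ with probability $\pi_S(X_i)$. An observed row therefore has density $a_S=\pi_Sf_S$. The second sample has its own mechanism $\pi'$.

Two indices of $\mathcal S$ will matter:

- $r$ is the largest size of a pattern other than $[d]$.
- $r^*$ is the largest size of a pattern that is incomparable, under inclusion, with some other pattern. For a monotone family we put $r^*=0$ and $s/r^*=\infty$.

The family of all patterns has $r=r^*=d-1$.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The *separation radius* $\rho_n$ is the infimum of those $\rho$ for which some test has level $\alpha$ under $H_0$ and power at least $1-\beta$ whenever $\|f-g\|_2\ge\rho$. Both requirements are uniform over $f,g\in\mathcal F$ and all mechanisms $\pi,\pi'$. The radius $\rho_n^E$ is defined in the same way with $\sqrt{D(f,g)}$ in place of $\|f-g\|_2$. Here $D$ is the energy distance,

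$$D(f,g)=2\mathbf E|X_1-Y_1|-\mathbf E|X_1-X_2|-\mathbf E|Y_1-Y_2|=\langle f-g,G_E(f-g)\rangle,$$

and $G_E$ is the positive semidefinite operator with kernel $|x|+|y|-|x-y|$.

For an integer $k$, split $[0,1]$ into $k$ equal intervals. An *$S$-slab* is obtained by restricting each coordinate in $S$ to one of these intervals. The $[d]$-slabs are called *cubes*. Let $V$ be the space of functions that, on each cube, are polynomials of degree at most $\ell$ in each variable. Let $\Pi$ be the orthogonal projection onto $V$.

As a basis on each cube we use the tensor Legendre polynomials $e_\mu$, scaled to have mean square one there. They are uniformly bounded. Hence $\Pi$ is bounded on $L^\infty$, the supremum norm on $V$ is equivalent to the largest absolute coefficient, and $\|f-\Pi f\|_\infty\le Ck^{-s}$ for $f\in\mathcal F$.

Constants $c,C>0$ depend only on $s,d,L,\varepsilon,\alpha,\beta$ and on the fixed parameters $\eta,M$ introduced below. Throughout, $n$ is sufficiently large.

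## 3 Novel results and procedures

### 3.1 Complete-case analysis: the benchmark

Put $\kappa_0=2s/(4s+d)$. When the two groups share a mechanism, classical arguments apply to the complete cases.

**Proposition 1.** *If the model is restricted to $\pi=\pi'$, then $\rho_n\asymp n^{-\kappa_0}$ for every $s$ and $\mathcal S$.*

Any slower $L^2$ rate is therefore caused by the difference between the mechanisms.

### 3.2 Unequal mechanisms

For $q\ge1$ let

$$\kappa_q=\frac{4qs}{4s+d+(4q-2)r}.$$

Then $s/\kappa_q=r+(4s+d-2r)/(4q)$. If $4s+d<2r$, it follows that $s/r<\kappa_q\le\kappa_1<\kappa_0$. If $4s+d=2r$, these numbers coincide.

**Theorem 1.**

*(a) If $4s+d>2r$, then $\rho_n\asymp n^{-\kappa_0}$.*

*(b) If $4s+d\le2r$ and $r^*=r$, then $\rho_n=n^{-s/r+o(1)}$.*

*(c) If $4s+d\le 2r$ and $r^*<r$, then, with $q=\lceil s\rceil^r$,*

$$n^{-\min\{\kappa_1,\,s/r^*\}-o(1)}\le\rho_n\le n^{-\min\{\kappa_q,\,s/r^*\}+o(1)}.$$

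*In particular, $\rho_n=n^{-\kappa_0+o(1)}$ if and only if $4s+d\ge2r$. For $s\le1$ and every family $\mathcal S$,*

$$\lim_{n\to\infty}\frac{\log(1/\rho_n)}{\log n}=\min\Big\{\frac{2s}{4s+d},\ \frac{4s}{4s+d+2r},\ \frac{s}{r^*}\Big\}.$$

**Theorem 2.** *If $s>r/2$, then $\rho_n^E\asymp n^{-1/2}$. If $s\le r/2$ and $r^*=r$, then $\rho_n^E=n^{-s/r+o(1)}$.*

For example, take Lipschitz densities in dimension ten. Up to a factor $\rho^{o(1)}$, the sample size needed to detect an $L^2$ distance $\rho$ is as follows.

| Missingness | Sample size |
|---|---|
| None, or one common mechanism | $\rho^{-7}$ |
| Unequal mechanisms, dropout allowed after any variable | $\rho^{-8}$ |
| Unequal mechanisms, arbitrary patterns | $\rho^{-9}$ |

The idea behind the rate $n^{-s/r}$ is the following. If complete cases could have probability zero, a discrepancy could be hidden where neither sample has any. The condition $\pi_{[d]}\ge\varepsilon$ forbids this. However, the law of a bounded number of neighbouring rows is a polynomial in the mechanism. It can therefore be extrapolated from admissible mechanisms to forbidden ones. Two non-nested patterns leave enough freedom to do so at every polynomial degree.

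**Remark 1.** The mechanisms in this lower bound have a simple description. A fair, unrecorded coin decides which of two sets of questions is asked first. The respondent then stops or finishes, with a probability depending on the answers given. These are randomized monotone mechanisms in the sense of Robins and Gill (1997). The hard alternatives differ even in the mean of one coordinate.

### 3.3 Imputation with negligible bias

Testing needs a smaller bias than optimal estimation does. Algorithm 1 achieves this by imputing each incomplete row with a signed density built from independent estimates.

**Algorithm 1: a nearly unbiased density estimator.** The parameters are integers $k$ and $M$.

1. Let $\mathcal N\subset\mathcal F$ be a smallest $\nu$-net of $\mathcal F$ in the supremum norm, where $\nu=n^{-s/(2s+d)}$. On the first quarter of the sample, let $\tilde f$ maximize $\sum_i\log h_{S_i}(X_i)$ over $h\in\mathcal N$.

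2. Write $\mathbb P'$ for the average over the second quarter. Define a symmetric operator $\hat H$ on $V$ by
$$\langle u,\hat Hv\rangle=\int\frac{uv}{\tilde f}+\mathbb P'\Big[\frac{u_Sv_S}{\tilde f_S^{\,2}}-\frac{(uv/\tilde f)_S}{\tilde f_S}\Big].$$
The bracket is evaluated at the pattern and observed values of each row, and vanishes for complete rows. Put $A=\hat H^{-1}$, or $A=0$ if $\hat H$ is singular.

3. The estimator of level $0$ is $\Pi\tilde f$. To form an estimator of level $t+1$, take $M$ estimators $\xi_0,\dots,\xi_{M-1}$ of level $t$ and a fresh batch of $N$ rows. Apart from sharing $\tilde f$ and $A$, these use disjoint data. For $S\ne[d]$ put
$$\hat R_S=\frac1{\tilde f_S}\sum_{j=0}^{M-1}\prod_{i=1}^j\Big(1-\frac{(\xi_i)_S}{\tilde f_S}\Big),\qquad \Psi_\phi(S,x)=\hat R_S(x)\,(\xi_0\phi)_S(x),$$
and put $\Psi_\phi([d],x)=\phi(x)$. Define $\hat w\in V$ by
$$\langle\hat w,v\rangle=\frac1N\sum_{i\in\text{batch}}\Psi_\phi(S_i,X_i)-\langle\xi_0,\phi\rangle,\qquad v\in V,\quad\phi=v/\tilde f .$$
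The new estimator is $\xi_0+A\hat w$.

4. Output an estimator $\hat f$ of level $M$.

One run uses at most $(M+1)^M$ batches. We take $N=\lfloor n/(4(M+1)^M)\rfloor$, so that the second half of the sample suffices for two runs.

**Theorem 3.** *Fix $\eta\in(0,1)$, and suppose that $n^\eta\le k\le n^2$ and $k^r\le n^{1-\eta}$. There is an $M=M(s,d,\eta)$ with the following property. With probability $1-o(1)$, uniformly in $f\in\mathcal F$ and $\pi$, the first half of the sample is such that, conditionally on it,*

$$\|\mathbf E\hat f-f\|_\infty\le Ck^{-s},\qquad \operatorname{Var}\langle\hat f,\phi\rangle\le C\|\phi\|_2^2/n\quad\text{for all }\phi\in L^2 .$$

*This also holds for $d=1$ and for families with no nonempty incomplete pattern, with $r=0$.*

Only $k^r$ has to be smaller than $n$. The number of cubes, $k^d$, may be much larger.

### 3.4 The testing procedure

**Algorithm 2: the test.** Take $G=\Pi$ for the $L^2$ distance, or $G=G_E$ for the energy distance.

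1. Run Algorithm 1 twice on each sample, obtaining $\hat f,\hat f'$ and $\hat g,\hat g'$.
2. Compute $T_n=\langle\hat f-\hat g,\,G(\hat f'-\hat g')\rangle$.
3. Reject if $\sqrt{(T_n)_+}>C_0\delta_n$. Here $\delta_n=k^{-s}+(\|G\|_{HS}/n)^{1/2}$, $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm, and $C_0$ is a sufficiently large constant.

This test attains the rates in Theorem 1(a), Theorem 1(b) and Theorem 2. For Theorem 1(c) it is combined with a statistic for nested patterns, given in Appendix C.

## 4 Reflections and future work

For two-sample testing, MAR is harmless only above a smoothness threshold. Below it, the rate depends on how the patterns are nested.

Some questions remain open. The $o(1)$ terms in the exponents are not identified. The two bounds in Theorem 1(c) need not match when $s>1$. We have also not determined $\rho_n^E$ when $r^*<r$ and $s\le r/2$.

Finally, the test is designed to establish rates. It requires knowledge of $s$, $L$ and $\varepsilon$, and its constants are large. A computationally practical version with a data-driven critical value would be valuable.

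## Appendix A. Auxiliary results and proof of Proposition 1

For a random function $\xi$, put $\mathsf v(\xi)=\sup_{\|\phi\|_2\le1}\operatorname{Var}\langle\xi,\phi\rangle$.

**Lemma 1.**

*(i) If $\xi$ and $\zeta$ are independent, then*
$$\mathsf v(\xi\zeta)\le\mathsf v(\xi)\sup_x\mathbf E\zeta(x)^2+\mathsf v(\zeta)\|\mathbf E\xi\|_\infty^2 .$$

*(ii) We have $\mathsf v(\xi_S)\le\mathsf v(\xi)$. If $\xi$ takes values in $V$, then*
$$\mathbf E(\xi\phi)_S(x)^2\le\big(\|\mathbf E\xi\|_\infty^2+Ck^{|S|}\mathsf v(\xi)\big)(\phi^2)_S(x).$$

*(iii) Let $\xi,\xi'$ be IID with mean $\theta$, and let $G$ be positive semidefinite. Then $T=\langle\xi,G\xi'\rangle$ satisfies*
$$\mathbf E\big(\sqrt{T_+}-\|G^{1/2}\theta\|_2\big)^2\le3\,\mathsf v(\xi)\|G\|_{HS}.$$

*Proof.* (i) Conditioning on $\zeta$ gives
$$\operatorname{Var}\langle\xi\zeta,\phi\rangle\le\mathsf v(\xi)\,\mathbf E\|\zeta\phi\|_2^2+\operatorname{Var}\langle\zeta,\phi\,\mathbf E\xi\rangle .$$

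(ii) The first claim follows from $\langle\xi_S,\phi\rangle=\langle\xi,\phi_S\rangle$. For the second, let $\Pi_S(x_S,y_S)$ be the projection kernel in the coordinates $S$. Its squared $L^2$ norm in $y_S$ is at most $Ck^{|S|}$. Now $(\xi\phi)_S(x)$ is the inner product of $\xi$ with $y\mapsto\Pi_S(x_S,y_S)\phi(x_S,y_{S^c})$, which bounds its variance. The Cauchy–Schwarz inequality bounds its mean.

(iii) Put $m=\mathbf ET=\|G^{1/2}\theta\|_2^2$ and $u=\mathsf v(\xi)\|G\|_{HS}$. Expanding about $\theta$ gives three uncorrelated terms, so
$$\operatorname{Var}T\le2\mathsf v(\xi)\|G\theta\|_2^2+\mathsf v(\xi)^2\|G\|_{HS}^2\le2um+u^2 .$$
If $m\le u$, use $(\sqrt{T_+}-\sqrt m)^2\le|T-m|$. Otherwise use $(\sqrt{T_+}-\sqrt m)^2\le(T-m)^2/m$. ∎

We also need the inequality

$$D(f,g)\ge c\,|\mathbf EX_1-\mathbf EY_1|^2.\tag{1}$$

Indeed, $|x|$ is a constant multiple of the average of $|\langle x,\vartheta\rangle|$ over unit vectors $\vartheta$. Thus $D$ is a constant multiple of the average energy distance between one-dimensional projections. Each of these is twice the squared $L^2$ distance between two distribution functions (Baringhaus and Franz, 2004). The Cauchy–Schwarz inequality on an interval of length $\sqrt d$ now gives (1).

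All lower bounds use the standard reduction to two priors. One is supported on null models. The other gives distance at least $\rho$ with probability $1-o(1)$. If the resulting laws of the data are within total variation $(1-\alpha-\beta)/2$, the radius is at least $\rho$.

**Proof of Proposition 1.** Put $h=f-g$. Let $\xi\in V$ be the difference of the two complete-case projection estimators, computed on half of each sample and normalized by the total number of rows used. Then $\mathbf E\xi=\Pi(\pi_{[d]}h)$ and $\mathsf v(\xi)\le C/n$. The mean vanishes under $H_0$. In general,
$$\|\Pi(\pi_{[d]}h)\|_2\ge\varepsilon\|\Pi h\|_2-\|h-\Pi h\|_2\ge\varepsilon\|h\|_2-Ck^{-s}.$$
Lemma 1(iii), with $G=\Pi$ and $k\asymp n^{2/(4s+d)}$, gives the upper bound.

The lower bound is Ingster's and uses complete data. Take $f=1$ and $g=1+\delta\sum_Q\sigma_Q\psi_Q$. Here $\psi_Q$ is a fixed smooth bump of integral zero rescaled to the cube $Q$, the $\sigma_Q$ are independent signs, and $\delta=ck^{-s}$. The likelihood ratio of the mixture has second moment at most $\exp(Cn^2\delta^4k^{-d})$. For the above $k$ and small $c$, this is close to one. ∎

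## Appendix B. Proof of Theorem 3

**Step 1: the pilot estimator.** We have $\log|\mathcal N|\le C\nu^{-d/s}=Cn\nu^2$ (Kolmogorov and Tikhomirov, 1959). The log-likelihood terms are bounded. Hoeffding's inequality and a union bound therefore give, with probability $1-o(1)$,

$$\sum_S\int\pi_Sf_S\log(f_S/\tilde f_S)\le C\nu .$$

Since $\sum_S\int\pi_S\tilde f_S=\int\tilde f=1$, the left side is a Kullback–Leibler divergence. Pinsker's inequality, keeping only the pattern $[d]$, yields $\varepsilon\|f-\tilde f\|_1\le C\sqrt\nu$. The difference $f-\tilde f$ is Hölder of order $s'=\min(s,1)$. Hence
$$\|f-\tilde f\|_\infty\le C\|f-\tilde f\|_1^{s'/(s'+d)},$$
which decays as a power of $n$.

**Step 2: the information operator.** For a positive function $m$, define $J_mh=\sum_S(\pi_S/m_S)h_S$. Since $\sum_S\pi_S=1$,

$$\sum_Sa_S/m_S-1=J_m(f-m).\tag{2}$$

Let $H$ be the restriction of $\Pi J_f$ to $V$. It is symmetric, and
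$$\langle v,Hv\rangle=\sum_S\int(\pi_S/f_S)v_S^2\ge(\varepsilon/L)\|v\|_2^2 .$$
We claim that $H^{-1}$ is also bounded in the supremum norm, uniformly in $k$.

Let $Hv=u$. For a slab $Q$, write $\|v\|_Q^2=|Q|^{-1}\int_Qv^2$. Let $N_T$ be the maximum of $\|v\|_Q$ over all $T$-slabs. Fix a $T$-slab $Q$. Because $v1_Q\in V$,

$$\int_Quv=\sum_S\int_Q(\pi_S/f_S)\,v_Sv .$$

If $S\supseteq T$, then $1_Q$ depends only on $x_S$, so the summand equals $\int_Q(\pi_S/f_S)v_S^2\ge0$. For $S=[d]$ it is at least $(\varepsilon/L)\int_Qv^2$.

If $S\not\supseteq T$, let $Q'$ be the $(S\cap T)$-slab containing $Q$. Then $\|v_S\|_Q=\|v_S\|_{Q'}\le N_{S\cap T}$ by Jensen's inequality. The Cauchy–Schwarz inequality now gives

$$(\varepsilon/L)N_T\le\|u\|_\infty+L\sum_{S\not\supseteq T}N_{S\cap T}.$$

Induction on $|T|$ shows that $N_{[d]}\le C\|u\|_\infty$. Since $\|v\|_\infty\le CN_{[d]}$, the claim follows.

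**Step 3: estimating $H$.** In the definition of $\hat H$, replace $\tilde f$ by $f$ and the average by an expectation. The result is exactly $H$, because $\sum_S\int\pi_S(uv/f)_S=\int uv/f$.

Enumerate the basis functions $e_\mu1_Q$ as $b_i$. The operator norm of $\hat H-H$ in the supremum norm is at most
$$C\max_i\sum_jk^d\,|\langle b_i,(\hat H-H)b_j\rangle| .$$
Fix $i$ and $S\neq[d]$, and let $Q$ be the $S$-slab containing the support of $b_i$. The pattern $S$ contributes two kinds of terms:

- The term $k^d(b_i)_S(b_j)_S/\tilde f_S^{\,2}$ is nonzero for at most $Ck^{d-|S|}$ indices $j$. It is bounded by $Ck^{|S|-d}\cdot k^{|S|}1_Q$.
- The term $k^d(b_ib_j/\tilde f)_S/\tilde f_S$ is nonzero for at most $C$ indices $j$. It is bounded by $Ck^{|S|}1_Q$.

Replacing $\tilde f$ by $f$ changes each term by at most $C\|\tilde f-f\|_\infty$ times its bound. The integral $\int uv/\tilde f$ contributes at most $C\|\tilde f-f\|_\infty$ to each row sum.

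A variable bounded in absolute value by $k^{|S|}1_Q(X)$ has absolute mean at most $L$ and variance at most $Lk^r$. Condition on $\tilde f$. By Bernstein's inequality, the average of such a variable deviates by more than $n^{-\eta/4}$ with probability at most $2\exp(-cn^{\eta/2})$. There are polynomially many entries, so with probability $1-o(1)$,

$$\|\hat H-H\|_{\infty\to\infty}\le C\big(n^{-\eta/4}+\|\tilde f-f\|_\infty\big).$$

By symmetry, the same bound holds in the $L^2$ operator norm. Combining Steps 1–3, there is a $\gamma=\gamma(s,d,\eta)\in(0,s\eta]$ such that, with probability $1-o(1)$,

$$\|\tilde f-f\|_\infty+\|I-AH\|_{\infty\to\infty}\le n^{-\gamma},\qquad\|A\|_{\infty\to\infty}+\|A\|_{2\to2}\le C.\tag{3}$$

Choose $M\ge2s/\gamma$, so that $n^{-M\gamma}\le k^{-s}\le n^{-\gamma}$. From now on we condition on a first half of the sample that satisfies (3).

**Step 4: bias.** Let $m_t$ be the mean of a level-$t$ estimator, and put $z_t=\Pi f-m_t$. Then $\|z_0\|_\infty\le Cn^{-\gamma}$. Suppose that $\|z_t\|_\infty\le Cn^{-\gamma}$. Then $m_t$ is uniformly within $Cn^{-\gamma}$ of both $f$ and $\tilde f$. By independence,

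$$\mathbf E\hat R_S=\frac{1-(1-(m_t)_S/\tilde f_S)^M}{(m_t)_S}=\frac1{(m_t)_S}+O(k^{-s}).$$

All remainders in this step are in the supremum norm. Using (2),

$$\mathbf E\hat w=\Pi\Big[\frac{a_{[d]}-m_t+m_t\sum_{S\neq[d]}a_S\,\mathbf E\hat R_S}{\tilde f}\Big]=\Pi\Big[\frac{m_t}{\tilde f}J_{m_t}(f-m_t)\Big]+O(k^{-s}).$$

As an operator on $L^\infty$, $(m_t/\tilde f)J_{m_t}$ is within $Cn^{-\gamma}$ of $J_f$. Also $f-m_t=z_t+O(k^{-s})$. Therefore
$$\mathbf E\hat w=Hz_t+O(n^{-\gamma}\|z_t\|_\infty+k^{-s}).$$
Since $z_{t+1}=z_t-A\,\mathbf E\hat w$, (3) gives

$$\|z_{t+1}\|_\infty\le C\big(n^{-\gamma}\|z_t\|_\infty+k^{-s}\big).$$

The induction continues, and $\|z_M\|_\infty\le Ck^{-s}$. This proves the bias bound.

**Step 5: variance.** At level $0$ the variance is zero. Suppose that $\mathsf v(\xi_i)\le C/n$ at level $t$. The means are bounded by Step 4, and $k^r\le n$. Thus Lemma 1(ii) gives, for $S\ne[d]$,

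$$\mathbf E(\xi_i)_S(x)^2\le C,\qquad \mathbf E(\xi_0\phi)_S(x)^2\le C(\phi^2)_S(x).$$

By independence and Lemma 1(i), we get $\sup_x\mathbf E\hat R_S(x)^2\le C$ and $\mathsf v(\hat R_S)\le C/n$. Another application of Lemma 1(i) gives $\mathsf v(\xi_0\hat R_S)\le C/n$.

Fix $v\in V$, put $\phi=v/\tilde f$, and condition on the $\xi_i$. The conditional mean of $\langle\hat w,v\rangle$ is
$$\Big\langle a_{[d]}-\xi_0+\sum_{S\ne[d]}a_S\,\xi_0\hat R_S,\ \phi\Big\rangle .$$
Its variance is at most $C\|v\|_2^2/n$. Since $\hat R_S$ is independent of $\xi_0$, the expected conditional variance is at most

$$\frac LN\Big(\|\phi\|_2^2+\sum_{S\ne[d]}\int\mathbf E\hat R_S^2\;\mathbf E(\xi_0\phi)_S^2\Big)\le\frac{C\|v\|_2^2}{n}.$$

Hence $\mathsf v(\hat w)\le C/n$, and (3) gives $\mathsf v(\xi_0+A\hat w)\le C/n$. The number of levels is fixed, so the proof is complete. ∎

## Appendix C. Upper bounds in Theorems 1 and 2

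Apply Theorem 3 to both samples, and then Lemma 1(iii) conditionally on the first halves. This shows that $\sqrt{(T_n)_+}$ estimates the relevant distance, $\|f-g\|_2$ or $\sqrt{D(f,g)}$, with error $O_P(\delta_n)$, uniformly over the model. Algorithm 2 therefore has level $\alpha$, and has power $1-\beta$ at separation $C\delta_n$.

For $G=\Pi$ we have $\delta_n\asymp k^{-s}+k^{d/4}n^{-1/2}$. In case (a), take $k=\lfloor n^{2/(4s+d)}\rfloor$, which is admissible for small $\eta$. In case (b), take $k=\lfloor n^{(1-\eta)/r}\rfloor$ with $\eta$ arbitrarily small. Then $k^{4s+d}\le n^2$, so $\delta_n\asymp k^{-s}$.

For $G=G_E$ we have $\delta_n\asymp k^{-s}+n^{-1/2}$. The second choice of $k$ proves both upper bounds in Theorem 2.

It remains to treat case (c). Put
$$\kappa=\min\{\kappa_q,(1-\eta)s/r^*\},\qquad k=\lfloor n^{\kappa/s}\rfloor .$$
Patterns of size greater than $r^*$ are comparable with all patterns. They therefore form a chain $T_0\subsetneq\dots\subsetneq T_p=[d]$, and every other pattern is contained in $T_0$.

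**The first marginal.** Discard the coordinates outside $T_0$. The remaining data are MAR, with complete-case probability $1-\sum_{S\subsetneq T_0}\pi_S\ge\varepsilon$. Their incomplete patterns have size at most $r^*$. Since $\kappa\le\kappa_0$, the argument above estimates $\|f_{T_0}-g_{T_0}\|_2$ with error $O_P(k^{-s})$.

**One nested step.** Fix $j\ge1$, write $S=T_{j-1}$ and $T=T_j$, and work on $[0,1]^T$. The rows of the first sample whose pattern contains $T$ have sub-density $a=wu$, where

$$w=\Big(1-\sum_{S'\subseteq S}\pi_{S'}\Big)f_S\in[\varepsilon/L,L],\qquad u=f_T/f_S .$$

The function $w$ depends only on $x_S$, and $u$ has bounded Hölder norm of order $s$. Primes denote the corresponding objects for the second sample.

On each $S$-slab, let $\Gamma$ be the matrix of averages of $we_\mu e_{\mu'}$, where $\mu,\mu'$ index the Legendre basis in the coordinates $S$. It has at most $q$ rows, and its eigenvalues lie in $[\varepsilon/L,L]$. Let $\mathbf a$ and $\mathbf u$ be the coefficient vectors of $\Pi a$ and $\Pi u$ on a cube. Then $\mathbf a=(\Gamma\otimes I)\mathbf u+O(k^{-s})$. Define $\theta\in V$ by its coefficient vectors

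$$\det\Gamma'\,(\operatorname{adj}\Gamma\otimes I)\,\mathbf a-\det\Gamma\,(\operatorname{adj}\Gamma'\otimes I)\,\mathbf a'=\det\Gamma\det\Gamma'\,(\mathbf u-\mathbf u')+O(k^{-s}).$$

It follows that

$$c\|u-u'\|_2-Ck^{-s}\le\|\theta\|_2\le C\|u-u'\|_2+Ck^{-s}.\tag{4}$$

Each coefficient of $\theta$ is a sum of boundedly many monomials. A monomial contains one entry of $\mathbf a$ or $\mathbf a'$, and at most $2q-1$ entries of $\Gamma$ and $\Gamma'$. Replace each factor by its unbiased empirical average from a separate batch of size comparable to $n$.

Viewed as piecewise constant random functions, these averages have bounded means and $\mathsf v\le C/n$. The averages for $\Gamma$ and $\Gamma'$ have pointwise second moments at most $C(1+k^r/n)$. By Lemma 1(i), the resulting unbiased estimator satisfies
$$\mathsf v(\hat\theta)\le Cn^{-1}(1+k^r/n)^{2q-1}.$$
With two independent copies, Lemma 1(iii) estimates $\|\theta\|_2$ with root mean square error at most

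$$Ck^{d/4}n^{-1/2}(1+k^r/n)^{q-1/2}\le Ck^{-s}.$$

The last inequality holds because $\kappa\le\kappa_0$ and $\kappa\le\kappa_q$.

**Combining the steps.** Add the estimates for the first marginal and for all nested steps. By (4), the sum is $O_P(k^{-s})$ under $H_0$. In general, $f=f_{T_0}\prod_ju_j$ and $g=g_{T_0}\prod_ju'_j$ with bounded factors, so

$$\|f-g\|_2\le C\Big(\|f_{T_0}-g_{T_0}\|_2+\sum_j\|u_j-u_j'\|_2\Big).$$

The sum is therefore at least $c\|f-g\|_2-O_P(k^{-s})$. Rejecting when it exceeds $C_0k^{-s}$ proves the upper bound in (c). ∎

## Appendix D. Lower bounds in Theorems 1 and 2

Proposition 1 gives $\rho_n\ge cn^{-\kappa_0}$. For the energy distance, take complete data with $f=1$ and either $g=1$ or $g=1+cn^{-1/2}(x_1-\frac12)$. The Kullback–Leibler divergence between the two experiments is at most $Cc^2$, so (1) gives $\rho_n^E\ge cn^{-1/2}$.

The next two propositions supply all the remaining lower bounds. Put $\omega=(1-\varepsilon)/4$.

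### D.1 Two non-nested patterns

**Proposition 2.** *If $r^*\ge1$, then for every integer $M\ge1$,*
$$\min(\rho_n,\rho_n^E)\ge c\,n^{-(1+2/M)s/r^*}.$$

*Proof.* Choose incomparable patterns $S$ and $T$ with $|S|=r^*$. Relabel the coordinates so that $1\in T\setminus S$ and $2\in S\setminus T$. Only the patterns $S$, $T$ and $[d]$ will be used.

**Fixed ingredients.** Choose distinct numbers $t_0,\dots,t_M\in[1-\omega,1]$. Choose disjoint, nondegenerate closed intervals $I_{ij}\subset(0,1)$ for $0\le i,j\le M$. Let $\tau,\tau':[0,1]\to[1-\omega,1]$ be smooth functions with $(\tau,\tau')=(t_i,t_j)$ on $I_{ij}$. In every model below,

$$\pi_T=1-\tau(x_1),\qquad\pi'_T=1-\tau'(x_1).$$

Put $e_*=\tau'/(\tau'-\omega)$ and $e_{ij}=e_*-(\int e_*)\chi_{ij}$. Here $\chi_{ij}$ is smooth, supported in $I_{ij}$, and has integral one. Thus $\int e_{ij}=0$.

Let $k$ be even. Pair each grid cube of $[0,1]^S$ lying in $\{x_2<\frac12\}$ with its translate by $\frac12$ in the direction $x_2$. This gives $K=k^{r^*}/2$ *blocks*.

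Fix a nonzero smooth function $b\ge0$ with compact support in $(0,1)^S$, and put $\delta=c_0k^{-s}$. On a block, let $B(x_S)$ be $\delta$ times the difference between the copies of $b$ rescaled to the upper and lower cubes. Then

$$\int B\,dx_2=0,\qquad\int x_2B\,dx_S=\tfrac12\delta k^{-r^*}\!\int b.\tag{5}$$

**Types.** For real $p,p'$ and a function $e(x_1)$, consider the following signed densities of rows with pattern $S$ or $[d]$ in a block:

$$a_S=p,\quad a_{[d]}=(\tau-p)(1+Be);\qquad a'_S=p',\quad a'_{[d]}=(\tau'-p')(1+Be).\tag{6}$$

We call $\theta=(p,p',e)$ a *type*. Two kinds of types arise from actual models.

- A *null type* has $p,p'\in[0,\omega]$ and $e=e_{ij}$ for some $i,j$. It is realized by $f=g=1+Be$, $\pi_S=p$ and $\pi'_S=p'$. Here $f_S=g_S=1$ because $\int e=0$.

- The *exceptional type* is $\theta_*=(0,\omega,e_*)$. It is realized by
$$f=1+Be_*,\quad\pi_S=0;\qquad g=1+B,\quad\pi'_S=\frac{\omega}{1+B}.$$
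Indeed, $\pi'_Sg_S=\omega$, and $(\tau'-\pi_S')g=\tau'-\omega+\tau'B=(\tau'-\omega)(1+Be_*)$.

Assign one of these types to each block. If $c_0$ is small, then $|B|\le\frac12$ and $f,g\in\mathcal F$. Both mechanisms are MAR, with complete-case probability at least $1-3\omega\ge\varepsilon$.

By (5), $f_T=g_T=1$. Hence the rows with pattern $T$ have a law that does not depend on the types. Also by (5), the total masses in (6) are $K^{-1}\int\tau$ and $K^{-1}\int\tau'$, whatever the type.

**Extrapolation.** Let $\Phi(p,p',e)=a^{\otimes M}\otimes(a')^{\otimes M}$, with $a$ and $a'$ as in (6). This is a polynomial of degree at most $M$ in each of $p$ and $p'$.

The functions $e_*$ and $e_{ij}$ agree outside $I_{ij}$. On $I_{ij}$, both $\tau-t_i$ and $\tau'-t_j$ vanish. Therefore

$$\Phi(t_i,t_j,e_*)=\Phi(t_i,t_j,e_{ij}).$$

Let $\lambda_i$ be the Lagrange polynomials for the nodes $t_i$. Let $\bar\lambda_u$ be those for the nodes $p_u=u\omega/M$, $0\le u\le M$. Interpolating twice gives

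$$\Phi(\theta_*)=\sum_{i,j,u,v}\lambda_i(0)\,\lambda_j(\omega)\,\bar\lambda_u(t_i)\,\bar\lambda_v(t_j)\,\Phi(p_u,p_v,e_{ij})=:\sum_\theta w_\theta\Phi(\theta).\tag{7}$$

Every type on the right is a null type. The weights sum to one and do not depend on $k$, $\delta$ or the block. Put $W=\sum w_\theta^+=1+\sum w_\theta^-$, and define two probability distributions on types:

- $\Lambda_0$ gives mass $w_\theta^+/W$ to each null type $\theta$.
- $\Lambda_1$ gives mass $1/W$ to $\theta_*$ and mass $w_\theta^-/W$ to each null type $\theta$.

By (7), $\int\Phi\,d\Lambda_0=\int\Phi\,d\Lambda_1$. The total masses in (6) do not depend on the type. Integrating out factors therefore gives the same equality for all lower tensor powers.

**Indistinguishability.** Draw the types of the blocks independently, either all from $\Lambda_0$ or all from $\Lambda_1$. Label each row by $T$ if that is its pattern, and otherwise by its block. The labels are independent of the types and have the same law under both priors.

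Given the labels, the blocks are independent. By the preceding paragraph, the two conditional laws of the data coincide unless some block contains more than $M$ rows of one sample. The total variation distance is thus at most

$$2K\binom n{M+1}K^{-M-1}\le2n^{M+1}K^{-M}.$$

This tends to zero for $K\asymp n^{1+2/M}$.

**Separation.** Under $\Lambda_0$ we have $f=g$. Under $\Lambda_1$, with probability $1-o(1)$, at least $K/(2W)$ blocks are exceptional. On these blocks $f-g=B\omega/(\tau'-\omega)$, and elsewhere $f=g$. By (5), $\int x_2(f-g)\ge c\delta$. The Cauchy–Schwarz inequality and (1) give $\|f-g\|_2\ge c\delta$ and $\sqrt{D(f,g)}\ge c\delta$. Finally, $\delta\asymp n^{-(1+2/M)s/r^*}$. ∎

### D.2 One incomplete pattern

**Proposition 3.** *If $4s+d\le2r$, then $\rho_n\ge cn^{-\kappa_1}$.*

*Proof.* Fix a pattern $S$ of size $r$. Put
$$k=\lceil n^{4/(4s+d+2r)}\rceil,\qquad\delta=c_0k^{-s},\qquad K=k^r .$$
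The assumption gives $K\ge n$. Let $\psi$ be a nonzero smooth function with compact support in $(0,1)^d$, with $|\psi|\le1$ and $\psi_S=0$. Put $h=\delta\sum_Q\sigma_Q\psi_Q$, where $\psi_Q$ is $\psi$ rescaled to the cube $Q$ and the $\sigma_Q$ are independent signs.

Independently on each $S$-slab, draw $\zeta\in\{-1,0,1\}$ with probabilities $\frac14,\frac12,\frac14$. Set $p_0=1-\omega$ and $p=p_0+\zeta\omega/2$. The second sample is complete. A row of the first sample in this slab is complete with probability $p$, and has pattern $S$ otherwise. On the slab, let

$$f=1+\iota\,(p_0/p)\,h,\qquad g=1+\iota h,$$

where $\iota=1-|\zeta|$ under the null prior and $\iota=|\zeta|$ under the alternative prior.

For small $c_0$, both densities lie in $\mathcal F$ and $\delta\le\frac14$. Under the null prior, $f=g$. Under the alternative prior, $\|f-g\|_2\ge c\delta$ with probability $1-o(1)$.

Since $f_S=g_S=1$, the slabs of the rows are independent and uniform under both priors. Condition on them, and consider a slab containing $N$ rows in total. Take $\zeta=\iota=0$ as the reference law. The density of row $i$ relative to this law is $1+\zeta u_i+\iota v_i$, where:

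- $u_i=-\frac12$ for an incomplete row, $u_i=\omega/(2p_0)$ for a complete row of the first sample, and $u_i=0$ for a row of the second sample;
- $v_i$ is the value of $h$ at a complete row, and $v_i=0$ for an incomplete row.

With $\varsigma$ an independent sign, the two mixture densities are

$$m_0=\tfrac12\mathbf E\prod_i(1+\varsigma u_i)+\tfrac12\mathbf E\prod_i(1+v_i),\qquad m_1=\tfrac12+\tfrac12\mathbf E\prod_i(1+\varsigma u_i+v_i).$$

Their difference is

$$m_1-m_0=\frac12\sum_{I,J}\mathbf E\varsigma^{|I|}\,\prod_{i\in I}u_i\;\mathbf E\prod_{i\in J}v_i ,$$

where $I$ and $J$ range over disjoint nonempty sets of rows. A term vanishes unless $|I|\ge2$ and $J$ contains two complete rows from the same cube. Thus $m_1=m_0$ for $N\le3$.

In general, $|m_1-m_0|\le3^N\delta^2$. The difference vanishes outside an event of reference probability at most $N^2k^{r-d}$. Since $m_0\ge2^{-N}$, the $\chi^2$-divergence within the slab is at most
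$$C^N\delta^4k^{r-d}\,1\{N\ge4\}.$$

Now $N$ is binomial with parameters $2n$ and $1/K$, and $n\le K$. Hence $\mathbf E[C^N1\{N\ge4\}]\le C'(n/K)^4$. By the chain rule, the Kullback–Leibler divergence between the two laws of the data is at most

$$C'K(n/K)^4\delta^4k^{r-d}=C'c_0^4\,n^4k^{-(4s+d+2r)}\le C'c_0^4 .$$

Taking $c_0$ small and applying Pinsker's inequality gives $\rho_n\ge c\delta\ge c'n^{-\kappa_1}$. ∎

Since $M$ in Proposition 2 is arbitrary, Theorems 1 and 2 follow.

## References

Aleksić, D. G. and Milošević, B. (2025). Two-sample testing with missing data via energy distance: weighting and imputation approaches. arXiv:2508.11421.

Arias-Castro, E., Pelletier, B. and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.* 30.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

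Baringhaus, L. and Franz, C. (2004). On a new multivariate two-sample test. *J. Multivariate Anal.* 88.

Canonne, C., Diakonikolas, I., Kane, D. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *Proc. STOC*.

Chérief-Abdellatif, B.-E. and Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449.

Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* 31.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Lee, S., Cha, S. and Kim, I. (2024). General frameworks for conditional two-sample testing. arXiv:2410.16636.

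Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *J. R. Stat. Soc. B* 44.

Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Ann. Statist.* 49.

Robins, J. and Gill, R. (1997). Non-response models for the analysis of non-monotone ignorable missing data. *Stat. Med.* 16.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Rubin, D. B. (1976). Inference and missing data. *Biometrika* 63.

Székely, G. J. and Rizzo, M. L. (2004). Testing for equal distributions in high dimension. *InterStat* 5.

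Zeng, Y., Adams, N. and Bodenham, D. (2024). MMD two-sample testing in the presence of arbitrarily missing data. arXiv:2405.15531.

Zou, Y., Hu, H., Kremling, G. and Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113.
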